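# Energy distance to relative error in near-linear time, with the optimal number of slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a near-linear time algorithm that approximates the energy distance between two samples, and the distance covariance of a paired sample, to relative error $\varepsilon$ in any dimension. It covers Euclidean and spherical geodesic distances, with no additive error and no assumption on the data. With failure probability $\delta$, it reads $n$ points only through $O(\varepsilon^{-2}\log^2 n\log(1/\delta))$ one-dimensional projections, or *slices*. In the Euclidean case we prove that this number is optimal up to a constant factor, even among adaptive algorithms. By contrast, the usual average of sliced energies can need order $n^{1-1/m}$ slices in $\mathbb R^m$. The gain comes from averaging implicitly over sums of slicing directions, whose correlations we control by Gaussian hypercontractivity.

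## 1 Introduction

We approximate the energy
$$\mathcal E(a):=-a^Tda,\qquad 1^Ta=0,\tag{1}$$
to within a factor $1\pm\varepsilon$. Here $d$ is the Euclidean or spherical geodesic distance matrix of $n\ge2$ points in $\mathbb R^m$. We call a real vector $a$ with $1^Ta=0$ *balanced*. Direct evaluation takes $O(mn^2)$ operations, and sampling is difficult because the terms of (1) can cancel almost completely.

We prove three main results.

- **Algorithm (Theorem 4.2).** Relative error $\varepsilon$ is achievable in time $\tilde O(mn/\varepsilon^2)$ from $O(\varepsilon^{-2}\log^2n\log(1/\delta))$ slices. The hidden factors depend only on $n$, $\varepsilon$ and $\delta$. The same holds for distance covariance.
- **Optimality (Theorem 5.2).** In high-dimensional Euclidean space, every algorithm needs that many slices, up to a constant factor.
- **Failure of averaging (Theorem 5.1).** The standard sliced estimator can need order $n^{1-1/m}$ slices, and hence time $n^{2-1/m}$, to come within a factor of two.

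We count real arithmetic, rounding, elementary functions, and uniform or Gaussian draws at unit cost. The results are asymptotic, and we have not optimized the constants.

### 1.1 Context

If $a=p-p'$ is a difference of distributions, then (1) is their energy distance [24], which is a squared maximum mean discrepancy [22]. For paired observations with distance matrices $d$ and $d'$, the squared distance covariance [25] is
$$\mathcal V:=n^{-2}\operatorname{tr}(HdHd'),\qquad H:=I-\tfrac1n11^T.\tag{2}$$
Both serve as test statistics and as training losses, and both matter most when they are small. For example, two samples of size $n/2$ from one distribution have expected energy distance $4/n$ times the mean interpoint distance. An error proportional to that mean distance says little at this scale.

### 1.2 Related work

On the line, sorting evaluates (1) and (2) exactly in time $O(n\log n)$ [5, 14]. The standard multivariate method averages one-dimensional values over random directions. It has been developed for testing [11, 12], generative modeling [10], shape matching [3] and quasi-Monte Carlo summation [9]. For signed weights, its worst-case guarantees are additive. Multipole methods have cost exponential in $m$, and hashing estimators for kernel sums [4] need nonnegative weights. We know of no earlier subquadratic algorithm with relative error for (1) or (2) on arbitrary high-dimensional data.

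For a single distribution $p$, Huntsman [13] shows that $O(\varepsilon^{-2}\log(1/\delta))$ averaged slices approximate the Euclidean $p^Tdp$ to relative error. His variance bound applies Minkowski's inequality to a nonnegative combination of terms $|u^Tv|$. We use the same step in Lemma 3.1. Our results show that signed weights require exactly a further factor of order $\log^2n$.

The closest work is by Phillips and Tai [19], who ask whether an efficient feature map can preserve kernel distances between point sets to relative error. For the Gaussian kernel they achieve this up to an additive term, in time polynomial in the radius of the data. The subspace embeddings of [1] also depend polynomially on the radius. Writing Euclidean distance as a mixture of Gaussian kernels turns this into a polynomial dependence on the *spread*, the ratio of the largest to the smallest distance. The relative error bounds of [6, 7] for random Fourier features [20] concern pairs of points. Fast evaluation of such features is studied in [16].

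Several ingredients have precedents. The recursion (5) is a tensor train projection [21], related to the recursive sketch of [1]. The sum over scales in (6) follows the Weierstrass–Mandelbrot construction [2]. Klartag and Regev [15] used hypercontractivity to show that random subspaces sample small subsets of the sphere well. Crude distance estimates are a familiar way to remove dependence on the spread [8]. Proposition 3.5 imitates Brownian covariance [23], and our treatment of adaptive queries is standard in lower bounds for trace estimation [28].

### 1.3 Paper organization

Section 2 shows that one sorted slice determines the energy up to a polynomial factor. Section 3 constructs unbiased estimators with constant relative variance, and §4 evaluates them quickly. Section 5 gives the lower bounds. All proofs are in Appendix A.

## 2 Slices and sorted increments

Let $x_1,\dots,x_n$ be the columns of $X\in\mathbb R^{m\times n}$. Until §3.2, $d$ is Euclidean. The slice in direction $u$ is the vector $u^TX$. For balanced $a$, put
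$$e(u):=-\sum_{j,k}a_ja_k|u^T(x_j-x_k)|,\qquad \hat a(\omega):=\sum_ja_je^{i\omega^Tx_j}.$$
Relabel the points so that $u^Tx_1\le\dots\le u^Tx_n$, and for $j<n$ write
$$v_j:=x_{j+1}-x_j,\qquad g_j:=u^Tv_j,\qquad b_j:=a_1+\dots+a_j.$$
For every vector $y$, summation by parts gives
$$\sum_ja_jy_j=-\sum_{j<n}b_j(y_{j+1}-y_j).\tag{3}$$
The following identities are classical.

**Proposition 2.1.** *For $u\sim\mathcal N(0,I_m)$ we have $\mathcal E(a)=\sqrt{\pi/2}\;\mathbb E\,e(u)$. Moreover, for every $u$,*
$$e(u)=2\sum_{j<n}g_jb_j^2=\frac2\pi\int_0^\infty|\hat a(tu)|^2\frac{dt}{t^2}.$$

Call $u$ *good* if

1. $\|v_j\|\le20n^2g_j$ for every $j<n$, and
2. $\sum_jg_jb_j^2\le20n\,\mathcal E(a)$ for every balanced $a$.

**Lemma 2.2.** *A standard Gaussian direction is good with probability at least $0.96$.*

In the order given by a good direction, therefore,
$$\sum_{j<n}\|v_j\|\,b_j^2\le400n^3\,\mathcal E(a).\tag{4}$$
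The left side has no negative terms. So when the energy is expressed through sorted increments, cancellation costs at most a polynomial in $n$, whatever the spread and the weights.

## 3 Estimators with constant relative variance

We construct a random vector $W\in\mathbb R^n$, independent of $a$, such that $(a^TW)^2$ estimates $\mathcal E(a)$ with constant relative variance. Lévy's Brownian motion evaluated at the points has this property, but the usual way to sample it factors an $n\times n$ matrix. Our substitute uses $O(\log^2n)$ slices.

### 3.1 Euclidean distance

Let $L:=\lceil16\log_2(7n)\rceil$. A *phase* is a uniform random point of the complex unit circle. Independently draw

- directions $u_{l,\nu}\sim\mathcal N(0,I_m)$ for $l,\nu\in[L]$;
- phases $\sigma_l(\nu,\nu')$ for $l,\nu,\nu'\in[L]$;
- phases $\tau_s$ for $s\in\mathbb Z$;
- an offset $\eta$ uniform on $[0,1]$.

A *path* $P\in[L]^L$ selects one direction from each of the $L$ layers. With $P_0:=1$, define
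$$\omega_P:=L^{-1/2}\sum_{l=1}^Lu_{l,P_l},\qquad \sigma_P:=\prod_{l=1}^L\sigma_l(P_{l-1},P_l),\qquad \xi(x):=L^{-L/2}\sum_P\sigma_Pe^{i\omega_P^Tx}.$$
The last sum has $L^L$ terms, but it takes only $O(L^3)$ operations once the numbers $u_{l,\nu}^Tx$ are known. Indeed $\xi(x)=\sum_\nu z_L(\nu)$, where $z_0$ is the first standard basis vector and
$$z_l(\nu)=L^{-1/2}\,e^{iu_{l,\nu}^Tx/\sqrt L}\sum_{\nu'}\sigma_l(\nu',\nu)\,z_{l-1}(\nu').\tag{5}$$
Now sum over the scales $t_s:=e^{(s+\eta)/L}$:
$$\Phi(x):=\sum_{s\in\mathbb Z}\frac{\tau_s}{\sqrt{Lt_s}}\bigl(\xi(t_sx)-\xi(0)\bigr),\qquad W_j:=(8/\pi)^{1/4}\operatorname{Re}\Phi(x_j).\tag{6}$$
The series converges absolutely because $\xi$ is bounded and Lipschitz.

The analysis uses a discrete version of the integral in Proposition 2.1,
$$f(u):=\frac1L\sum_{s\in\mathbb Z}\frac{|\hat a(t_su)|^2}{t_s}.$$
Norms $\|f\|_r$ are taken with respect to the standard Gaussian measure.

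**Lemma 3.1.** *For every $\eta$ and every balanced $a$,*
$$\|f\|_1\le2\,\mathcal E(a),\qquad \|f\|_2\le3200n^4\,\mathcal E(a).$$

A single direction thus has at most polynomial relative variance. Two random paths share one direction on average, so $\omega_P$ and $\omega_{P'}$ typically have correlation about $1/L$. The next inequality shows that this is weak enough to reduce a polynomial to a constant.

**Theorem 3.2** (Nelson [17]; see [18, §11.1]). *Let $u,u'$ be jointly Gaussian, each standard, with $\mathbb E\,uu'^T=\rho I_m$ and $0\le\rho\le1$. Then every measurable $f\ge0$ satisfies $\mathbb E f(u)f(u')\le\|f\|_{1+\rho}^2$.*

**Theorem 3.3.** *For Euclidean $d$ and every balanced $a$,*
$$\mathbb E(a^TW)^2=\mathcal E(a),\qquad \mathbb E(a^TW)^4\le307\,\mathcal E(a)^2.$$
*Conditionally on the $L^2$ directions, the mean of $(a^TW)^2$ is*
$$\sqrt{\pi/2}\;L^{-L}\sum_Pe(\omega_P).\tag{7}$$

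By (7), the estimator represents an average over $L^L$ slices, although only $L^2$ slices are computed.

### 3.2 Geodesic distance on $S^{m-1}$

Now let the $x_j$ be unit vectors and let $d_{jk}=\arccos(x_j^Tx_k)$. Apply the construction above to the $2n$ points $\pm x_j$, with one change: draw an independent $y\sim\mathcal N(0,1)$, and multiply the $s$th term of (6) by $\mu(t_s)$, where
$$\mu(t):=\left(\frac{t^2}{4t^2+y^2}\right)^{1/4}\le1.$$
Set $W_j:=(8/\pi)^{1/4}\operatorname{Re}\bigl(\Phi(x_j)-\Phi(-x_j)\bigr)$.

**Theorem 3.4.** *For geodesic $d$ and every balanced $a$,*
$$\mathbb E(a^TW)^2=\mathcal E(a),\qquad \mathbb E(a^TW)^4\le2456\,\mathcal E(a)^2.$$

### 3.3 Distance covariance

Let each of $d$ and $d'$ be Euclidean or geodesic, and draw the corresponding vectors $W$ and $W'$ independently.

**Proposition 3.5.** *The variable $Z:=W^THW'/n$ satisfies $\mathbb EZ^2=\mathcal V$ and $\mathbb EZ^4\le2456^2\,\mathcal V^2$.*

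## 4 Scaling

### 4.1 Runtime

Truncating (6) to a common range of scales would make the runtime depend on the spread. Instead we sort along one further, independent Gaussian direction and truncate each increment separately.

Given $\gamma\in(0,1)$, put $\Gamma:=(6n)^6/\gamma^2$. In the series for $\Phi(x_{j+1})-\Phi(x_j)$, keep only the scales with
$$1/\Gamma\le t_sg_j\le\Gamma.$$
Prefix sums of these truncated increments define a vector $\widetilde W$. It approximates $W$ up to an additive constant, which balanced weights ignore. In the geodesic case, do this for the $2n$ points $\pm x_j$, with $2n$ in place of $n$.

**Lemma 4.1.** *Given the slices, $\widetilde W$ can be computed in $O(n\log^4n\log(n/\gamma))$ operations. Conditionally on a good sorting direction, every balanced $a$ satisfies*
$$\mathbb E\bigl(a^T(\widetilde W-W)\bigr)^2\le\gamma^2\,\mathcal E(a).$$

A median of means now gives the algorithm.

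**Theorem 4.2.** *Let $0<\varepsilon,\delta\le1/2$, let $d$ be Euclidean or spherical geodesic, and let $a$ be balanced. A randomized algorithm returns a number within $\varepsilon\mathcal E(a)$ of $\mathcal E(a)$ with probability at least $1-\delta$. It accesses the points only through*
$$O\bigl(\varepsilon^{-2}\log^2n\,\log(1/\delta)\bigr)$$
*independent Gaussian slices. Its runtime, including the slicing, is*
$$O\Bigl(\varepsilon^{-2}\log(1/\delta)\,\bigl[mn\log^2n+n\log^4n\log(n/\varepsilon)\bigr]\Bigr).$$
*The same bounds hold for $\mathcal V$, with $m$ the larger of the two dimensions.*

For sparse data, $mn$ can be replaced by the number of nonzero coordinates. Three applications of the theorem give distance correlation to relative error.

### 4.2 Amortization

The vectors $\widetilde W$ do not depend on $a$. Once they are stored, each further weight vector costs $O(n\varepsilon^{-2}\log(1/\delta))$ operations.

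In particular, consider a two-sample permutation test with $B$ relabelings. Using the estimated statistic preserves the level of the test, because the stored vectors do not depend on the labels. After replacing $\delta$ by $\delta/(B+1)$, all $B+1$ estimates are accurate with probability $1-\delta$. On that event, the test rejects whenever the exact statistic exceeds its critical value by more than a factor $(1+\varepsilon)/(1-\varepsilon)$.

### 4.3 Dimension reduction

Theorem 3.3 also gives a Johnson–Lindenstrauss lemma for Euclidean energy distance. Let $U$ be an $m\times N$ standard Gaussian matrix, and let $\chi_N$ be the mean length of a standard Gaussian vector in $\mathbb R^N$.

**Corollary 4.3.** *If $N\ge L^2$, then the energy of $a$ on the points $U^Tx_j/\chi_N$ has mean $\mathcal E(a)$ and variance at most $307\,\mathcal E(a)^2/\lfloor N/L^2\rfloor$.*

Thus $O(\varepsilon^{-2}\log^2n)$ dimensions preserve the energy distance to relative error $\varepsilon$ with probability $0.99$. Theorem 5.2 shows that this order is optimal.

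## 5 Hard examples

Both examples are Euclidean and consist of two unweighted samples of equal size. They also apply to distance covariance, since pairing each point with its sample label in $\{0,1\}$ gives $\mathcal V=\mathcal E/8$.

### 5.1 Averaging slices

For even $q$, color the grid $\{0,\dots,q-1\}^m$ like a checkerboard. Take the two color classes as the samples, so that $n=q^m$.

**Theorem 5.1.** *For each $m\ge2$ there is $c_m>0$ with the following property. If $N\le c_mn^{1-1/m}$ and $u_1,\dots,u_N$ are standard Gaussian, with any joint distribution, then the checkerboard satisfies*
$$\mathbb P\left(\sqrt{\frac\pi2}\,\frac1N\sum_{r=1}^Ne(u_r)\le\frac{\mathcal E}2\right)\ge\frac12.$$

Almost all of the energy lies in a few narrow cones of directions, which the sample misses. Orthogonal or otherwise coupled directions do not help.

### 5.2 Arbitrary use of slices

Now allow any randomized algorithm that knows the sample labels and makes at most $N$ queries $u\mapsto u^TX$. The queries may be adaptive, and computation is free. Samples may contain repeated points.

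**Theorem 5.2.** *Let $n\ge72^4$, $0<\varepsilon\le1/2$ and $0<\delta<1/8$, and let $m$ be sufficiently large in terms of these. Suppose such an algorithm achieves relative error $\varepsilon$ with probability at least $1-\delta$ on every pair of equal-sized samples in $\mathbb R^m$ with at most $n$ points in total. Then*
$$N\ge\frac{\lfloor\log_{72}n\rfloor^2}{162\,\varepsilon^2}\log\frac1{8\delta}.$$

For $\delta\le1/16$, this matches Theorem 4.2 simultaneously in $n$, $\varepsilon$ and $\delta$. The proof constructs samples whose energy changes by a factor $1+\Omega(\varepsilon)$ when one hidden coordinate is stretched by a factor $1+O(\varepsilon/\log n)$.

### AI use statement

The results and text of this paper were produced by an AI system. No numerical experiments or machine-checked proofs were used.

## Appendix A: Proofs

We write $\mathcal E$ for $\mathcal E(a)$ when $a$ is fixed. Since $L(1-e^{-1/L})\ge1/2$, for every $\eta$ and every $T>0$ we have
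$$\frac1L\sum_{t_s\le T}t_s\le2T,\qquad \frac1L\sum_{t_s\ge T}\frac1{t_s}\le\frac2T.\tag{8}$$
For measurable $h\ge0$, a change of variables gives
$$\mathbb E_\eta\,\frac1L\sum_sh(t_s)=\int_0^\infty h(t)\frac{dt}t.\tag{9}$$

### A.1 Proof of Proposition 2.1

The first claim follows from $\mathbb E|u^Tv|=\sqrt{2/\pi}\,\|v\|$.

A distance on the line is the sum of the gaps between its endpoints. The two sides of gap $j$ carry weights $b_j$ and $-b_j$, so this gap contributes $2g_jb_j^2$ to $e(u)$.

For the integral, substitute $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}dt$ into the definition of $e(u)$. The constant terms cancel because $a$ is balanced, and the cosine terms sum to $|\hat a(tu)|^2$. ∎

### A.2 Proof of Lemma 2.2

For $v\ne0$, the probability that $|u^Tv|<\|v\|/(20n^2)$ is at most $\sqrt{2/\pi}/(20n^2)$. A union bound over at most $n^2/2$ pairs shows that the first condition fails with probability at most $0.02$.

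Write $e(u;a)$ to display the weights. By Proposition 2.1, both $e(u;\cdot)$ and $\mathcal E$ are positive semidefinite quadratic forms on the balanced vectors. Choose an $\mathcal E$-orthogonal basis $a^{(1)},\dots,a^{(n-1)}$ with $\mathcal E(a^{(r)})\in\{0,1\}$.

Almost surely, $e(u;a^{(r)})=0$ whenever $\mathcal E(a^{(r)})=0$. Expanding $a$ in this basis, the triangle inequality for $\sqrt{e(u;\cdot)}$ and Cauchy–Schwarz give
$$e(u;a)\le\mathcal E(a)\sum_re(u;a^{(r)})$$
simultaneously for all balanced $a$. The last sum has mean at most $\sqrt{2/\pi}\,n$, so it exceeds $40n$ with probability at most $0.02$. Since $e(u;a)=2\sum_jg_jb_j^2$, this proves the second condition. ∎

### A.3 Proof of Lemma 3.1

The function $f$ does not depend on the order of the points. By Lemma 2.2 we may fix an order satisfying (4).

*The bound on $\|f\|_2$.* By (3) and Cauchy–Schwarz,
$$|\hat a(tu)|^2\le n\sum_jb_j^2\min\{4,\;t^2(u^Tv_j)^2\}.$$
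Split the sum over scales at $T=2/|u^Tv_j|$ and use (8). This gives
$$f(u)\le8n\sum_jb_j^2|u^Tv_j|.$$
Minkowski's inequality, as in [13], and (4) now give
$$\|f\|_2\le8n\sum_jb_j^2\|v_j\|\le3200n^4\mathcal E.$$

*The bound on $\|f\|_1$.* We use the following form of the trapezoidal rule [26, Theorem 5.1]. Suppose that $\psi$ is analytic in the strip $|\operatorname{Im}z|<\alpha$, tends to zero uniformly at both ends, and has absolute integral at most $M$ on every horizontal line in the strip. Then
$$\left|\frac1L\sum_s\psi\Bigl(\frac{s+\eta}L\Bigr)-\int_{\mathbb R}\psi\right|\le\frac{2M}{e^{2\pi\alpha L}-1}.\tag{10}$$

Take $\alpha=\pi/6$ and
$$\psi(z):=e^{-z}\sum_{j,k}a_ja_k\,\kappa_z(x_j-x_k),\qquad \kappa_z(x):=\exp\bigl(-e^{2z}\|x\|^2/2\bigr).$$
For real $z$ we have $\psi(z)=e^{-z}\,\mathbb E|\hat a(e^zu)|^2$. Hence the normalized sum in (10) is $\|f\|_1$, and the integral is $\sqrt{\pi/2}\,\mathcal E$ by Proposition 2.1.

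For $z$ in the strip, put $t:=e^{\operatorname{Re}z}$ and $r:=t\|x\|$. Then $\operatorname{Re}e^{2z}\ge t^2/2$, so $|\kappa_z(x)|\le e^{-r^2/4}$. The first and second derivatives of $\kappa_z$ along unit vectors are therefore bounded in modulus by
$$tre^{-r^2/4}\le t\qquad\text{and}\qquad t^2(1+r^2)e^{-r^2/4}\le2t^2.$$
It follows that a mixed second difference of $\kappa_z$ with steps $v$ and $v'$ has modulus at most
$$\min\{4,\;2t\|v\|,\;2t\|v'\|,\;2t^2\|v\|\|v'\|\}\le4\min\{1,t\|v\|\}\min\{1,t\|v'\|\}.$$
Apply (3) in both indices of the sum defining $\psi$, and then Cauchy–Schwarz:
$$|\psi(z)|\le\frac{4n}t\sum_jb_j^2\min\{1,t^2\|v_j\|^2\}.$$
This tends to zero at both ends of the strip. Its integral against $dt/t$ is $8n\sum_jb_j^2\|v_j\|$, so we may take $M=3200n^4\mathcal E$.

Finally, $e^{\pi^2L/3}\ge2^L\ge(7n)^{16}$, so the right side of (10) is at most $\mathcal E/2$. Since $\sqrt{\pi/2}+1/2<2$, the claim follows. ∎

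### A.4 Proof of Theorem 3.3

Define vectors in $\ell^2(\mathbb Z)$ by
$$F(\omega):=\bigl(\hat a(t_s\omega)/\sqrt{Lt_s}\bigr)_{s},\qquad Y:=L^{-L/2}\sum_P\sigma_PF(\omega_P).$$
Then $\|F(\omega)\|^2=f(\omega)$ and $\sum_ja_j\Phi(x_j)=\sum_s\tau_sY_s$.

Given $Y$, the last sum has a rotation-invariant law in $\mathbb C$. Its second absolute moment is $\|Y\|^2$, and its fourth is $2\|Y\|^4-\sum_s|Y_s|^4$. The means of $\cos^2$ and $\cos^4$ are $1/2$ and $3/8$, so
$$\mathbb E_\tau(a^TW)^2=\sqrt{2/\pi}\,\|Y\|^2,\qquad \mathbb E_\tau(a^TW)^4\le\frac6\pi\|Y\|^4.\tag{11}$$

*Second moment.* Distinct monomials in independent phases are orthonormal. Hence
$$\mathbb E_\sigma\|Y\|^2=L^{-L}\sum_Pf(\omega_P).$$
By (9) and Proposition 2.1, $\mathbb E_\eta f(u)=\frac\pi2e(u)$, which proves (7). Each $\omega_P$ is standard Gaussian, so (7) has mean $\mathcal E$.

*Fourth moment.* We have $\|Y\|^4=\|Y\otimes Y\|^2$ and
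$$Y\otimes Y=L^{-L}\sum_{P,P'}\sigma_P\sigma_{P'}\,F(\omega_P)\otimes F(\omega_{P'}).$$
Group the ordered pairs $(P,P')$ by their monomial $\sigma_P\sigma_{P'}$. Let $J$ be the number of layers $l\in[L]$ with $P_l=P'_l$.

We claim that the group containing $(P,P')$ has at most $2^{J+1}$ members. Any member uses the same multiset of edges $\{(P_{l-1},P_l),(P'_{l-1},P'_l)\}$ for each $l$. Along a maximal run of layers where $P$ and $P'$ differ, it must therefore equal $(P,P')$ throughout or $(P',P)$ throughout. There are at most $J+1$ such runs, which proves the claim.

Orthogonality between groups and Cauchy–Schwarz within each group give
$$\mathbb E_\sigma\|Y\|^4\le L^{-2L}\sum_{P,P'}2^{J+1}f(\omega_P)f(\omega_{P'}).\tag{12}$$

Fix $\eta$, $P$ and $P'$. The Gaussian vectors $\omega_P$ and $\omega_{P'}$ have cross-covariance $\rho I_m$ with $\rho=J/L$. Put $\vartheta:=2\rho/(1+\rho)\le2\rho$. Hölder's inequality and Lemma 3.1 give
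$$\|f\|_{1+\rho}\le\|f\|_1^{1-\vartheta}\|f\|_2^{\vartheta}\le2\mathcal E\,(1600n^4)^{\vartheta}\le2\mathcal E\,(7n)^{8\rho}.$$
By Theorem 3.2 and the choice of $L$,
$$\mathbb E f(\omega_P)f(\omega_{P'})\le4\mathcal E^2(7n)^{16J/L}\le4\mathcal E^2\,2^J.$$
For uniform independent paths, $J$ is binomial with parameters $L$ and $1/L$. Thus $\mathbb E\,4^J=(1+3/L)^L\le e^3$, and (12) gives $\mathbb E\|Y\|^4\le8e^3\mathcal E^2$. Substituting into (11) finishes the proof, since $48e^3/\pi<307$. ∎

### A.5 Proof of Theorem 3.4

Write $c_{jk}:=x_j^Tx_k$. Since $a$ is balanced,
$$\mathcal E=\sum_{j,k}a_ja_k\arcsin c_{jk}.$$
Give the points $\pm x_j$ the weights $\pm a_j$. Call this weight vector $w$, and let $\mathcal E_\pm$ be its Euclidean energy.

*Second moment.* Direct computation gives
$$\mathbb E_u|\hat w(tu)|^2=4e^{-t^2}\sum_{j,k}a_ja_k\sinh(t^2c_{jk}).$$
The substitution $y=2t\sinh(v/2)$ gives
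$$\mathbb E_y\,\mu(t)^2=\frac t{\sqrt{2\pi}}\int_0^\infty e^{-t^2(\cosh v-1)}dv.$$
The second moment calculation in §A.4, followed by the substitution $z=t^2$, therefore yields
$$\mathbb E(a^TW)^2=\sqrt{\frac2\pi}\int_0^\infty\mathbb E_y\mu(t)^2\;\mathbb E_u|\hat w(tu)|^2\,\frac{dt}{t^2}=\sum_{j,k}a_ja_k\,\mathcal I(c_{jk}),$$
where
$$\mathcal I(c):=\frac2\pi\int_0^\infty\!\!\int_0^\infty e^{-z\cosh v}\sinh(cz)\,\frac{dz}z\,dv.$$
Here $\mathcal I(0)=0$, and for $|c|<1$,
$$\mathcal I'(c)=\frac2\pi\int_0^\infty\frac{\cosh v}{\cosh^2v-c^2}\,dv=\frac1{\sqrt{1-c^2}}.$$
So $\mathcal I=\arcsin$, with the endpoints covered by monotone convergence. This proves unbiasedness.

*Fourth moment.* The multipliers $\mu\le1$ can only decrease $f$ in (12). Hence $\mathbb E(a^TW)^4\le307\,\mathcal E_\pm^2$, and it suffices to prove
$$\mathcal E_\pm\le2\sqrt2\,\mathcal E.\tag{13}$$
We have
$$\mathcal E_\pm=2\sqrt2\sum_{j,k}a_ja_k\bigl(\sqrt{1+c_{jk}}-\sqrt{1-c_{jk}}\bigr).$$
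Put $\beta_r:=4^{-r}\binom{2r}r$. On $[-1,1]$,
$$\sqrt{1+c}-\sqrt{1-c}=\sum_{r\ge0}\frac{\beta_{2r}\,c^{2r+1}}{2r+1},\qquad \arcsin c=\sum_{r\ge0}\frac{\beta_r\,c^{2r+1}}{2r+1}.$$
Now $\beta_{2r}\le\beta_r$, and
$$\sum_{j,k}a_ja_kc_{jk}^{2r+1}=\Bigl\|\sum_ja_jx_j^{\otimes(2r+1)}\Bigr\|^2\ge0.$$
Comparing the two series term by term proves (13). ∎

### A.6 Proof of Proposition 3.5

Put $K:=2456$, $G:=-HdH$ and $G':=-Hd'H$. By Theorems 3.3 and 3.4, $G$ and $G'$ are the second moment matrices of $HW$ and $HW'$. Independence gives $\mathbb EZ^2=n^{-2}\operatorname{tr}(GG')=\mathcal V$.

Condition on $W'$ and apply the fourth moment bound to the balanced vector $HW'$. This gives
$$\mathbb EZ^4\le Kn^{-4}\,\mathbb E(W'^TGW')^2.$$
Write $G=\sum_ra^{(r)}a^{(r)T}$ with each $a^{(r)}$ balanced. By Minkowski's inequality,
$$\bigl(\mathbb E(W'^TGW')^2\bigr)^{1/2}\le\sum_r\bigl(\mathbb E(a^{(r)T}W')^4\bigr)^{1/2}\le\sqrt K\operatorname{tr}(GG').$$
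Hence $\mathbb EZ^4\le K^2\mathcal V^2$. ∎

### A.7 Proof of Lemma 4.1

Each increment keeps an interval of at most $2L\log\Gamma+1$ indices $s$. Merge these intervals and draw the phases $\tau_s$ only on their union. Each retained term needs two evaluations of (5), on rescaled copies of the same slices. The total cost is $O(nL^4\log\Gamma)$, as claimed.

Fix a good sorting direction. If $g_j=0$, then $v_j=0$ and that increment is exact. Otherwise let $R_j$ be the omitted part of $\Phi(x_{j+1})-\Phi(x_j)$. For every $t>0$,
$$\mathbb E|\xi(tx_{j+1})-\xi(tx_j)|^2=2-2e^{-t^2\|v_j\|^2/2}\le\min\{2,\;t^2\|v_j\|^2\}.$$
Orthogonality of the $\tau_s$, the bounds (8), and the first goodness condition give
$$\mathbb E|R_j|^2\le\frac{4g_j}\Gamma+\frac{2\|v_j\|^2}{\Gamma g_j}\le\frac{804n^4g_j}\Gamma.$$
Taking the real part and normalizing multiplies this second moment by $\sqrt{2/\pi}<1$. By (3), Cauchy–Schwarz and the second goodness condition,
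$$\mathbb E\bigl(a^T(\widetilde W-W)\bigr)^2\le\frac{804n^5}\Gamma\sum_jg_jb_j^2\le\frac{16080\,n^6}\Gamma\,\mathcal E.$$
In the geodesic case the multipliers only reduce the error, and (13) contributes a further factor $2\sqrt2$. Both cases follow from $16080\cdot2\sqrt2<6^6$. ∎

### A.8 Proof of Theorem 4.2

Take $\gamma=\varepsilon/90$. Draw a sorting direction, or one for each data set in the case of $\mathcal V$. With probability at least $0.92$ they are good. Condition on good directions.

For the energy, put $Z=a^TW$ and $\widetilde Z=a^T\widetilde W$. For distance covariance, put $Z=W^THW'/n$ and $\widetilde Z=\widetilde W^TH\widetilde W'/n$. In each case $Q:=\mathbb EZ^2$ is the target, and $\mathbb EZ^4\le CQ^2$ for an absolute constant $C$. We claim that
$$\mathbb E(\widetilde Z-Z)^2\le(\varepsilon/30)^2Q.\tag{14}$$

For the energy, this is Lemma 4.1. For distance covariance, write $D:=\widetilde W-W$ and $D':=\widetilde W'-W'$, so that
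$$n(\widetilde Z-Z)=D^THW'+W^THD'+D^THD'.$$
By Lemma 4.1, the second moment matrices of $HD$ and $HD'$ are at most $\gamma^2G$ and $\gamma^2G'$ in the semidefinite order. Independence of the two sketches bounds the root mean square of $\widetilde Z-Z$ by $(2\gamma+\gamma^2)\sqrt Q$. This proves (14).

Now draw $\lceil80C/\varepsilon^2\rceil$ independent copies of $(Z,\widetilde Z)$. Let $S$ and $\widetilde S$ be the averages of $Z^2$ and $\widetilde Z^2$. The algorithm computes only $\widetilde S$.

By Chebyshev's inequality, $|S-Q|\le\varepsilon Q/2$ with probability at least $0.95$. By (14) and Markov's inequality, the average of $(\widetilde Z-Z)^2$ is at most $\varepsilon^2Q/45$ with probability at least $0.95$. On that event the triangle inequality gives
$$\bigl|\widetilde S^{1/2}-S^{1/2}\bigr|\le0.15\,\varepsilon\sqrt Q.$$
Together, the two events imply $|\widetilde S-Q|\le\varepsilon Q$.

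One run therefore succeeds with probability at least $0.82$. The median of $O(\log(1/\delta))$ independent runs succeeds with probability $1-\delta$. Each run uses $O(L^2/\varepsilon^2)$ slices, each costing $O(mn)$ operations. Lemma 4.1 bounds the remaining work. ∎

### A.9 Proof of Corollary 4.3

Let $\Theta$ be a Haar-distributed $N\times N$ orthogonal matrix, independent of $U$. Then $U\Theta$ is standard Gaussian. Use disjoint blocks of its columns to build $\lfloor N/L^2\rfloor$ independent copies of $(a^TW)^2$. Their average $S$ has mean $\mathcal E$ and variance at most $307\mathcal E^2/\lfloor N/L^2\rfloor$.

Given $U$, each $\omega_P$ is distributed as $U\theta$ with $\theta$ uniform on $S^{N-1}$. By (7),
$$\mathbb E[S\mid U]=\sqrt{\pi/2}\;\mathbb E_\theta\,e(U\theta).$$
Since $\sqrt{\pi/2}\,\mathbb E_\theta|\theta^Ty|=\|y\|/\chi_N$, this is the energy of the projected points. Conditional expectation preserves the mean and does not increase the variance. ∎

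### A.10 Proof of Theorem 5.1

Implied constants in this proof depend only on $m$. Let
$$\varphi(z):=\frac{\sin^2(qz/2)}{q\sin^2(z/2)}$$
be the Fejér kernel. It has integral $2\pi$ over a period, and $\varphi(z)\le\pi^2/(qz^2)$ for $|z|\le\pi$.

For the checkerboard, $|\hat a(\omega)|^2$ is proportional to $\prod_l\varphi(\omega_l-\pi)$. By Proposition 2.1 and polar coordinates, the fraction of $\mathbb E\,e(u)$ contributed by any cone equals that cone's fraction of
$$\int_{\mathbb R^m}\|\omega\|^{-m-1}\prod_{l=1}^m\varphi(\omega_l-\pi)\,d\omega.\tag{15}$$
The cube $[0,2\pi]^m$ shows that (15) is $\Omega(1)$.

On the unit ball, the product is at most $(2/q)^m\min\{1,q^2\|\omega\|^2\}$, because $q$ is even. The unit ball therefore contributes $O(q^{1-m})$.

Tile the rest of space by the cubes $\lambda+[-\pi,\pi]^m$ with $\lambda\in\pi(2\mathbb Z+1)^m$. Outside the unit ball, the weight $\|\omega\|^{-m-1}$ on such a cube is $O(\|\lambda\|^{-m-1})$, which is summable over $\lambda$. For $1\le R\le q$, the cubes with $\|\lambda\|>R$ contribute $O(1/R)$. By the tail bound on $\varphi$, the parts of the remaining cubes outside the boxes $\lambda+[-R/q,R/q]^m$ also contribute $O(1/R)$.

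Let $\mathcal C$ be the union of the rays from the origin through these boxes, for $\|\lambda\|\le R$. Fix $R$ large in terms of $m$. For all sufficiently large $q$, the complement of $\mathcal C$ contributes at most $1/8$ of (15). On the other hand, $\mathcal C$ has Gaussian measure $O(q^{1-m})$, since there are boundedly many boxes, each of diameter $O(1/q)$ and at distance at least $1$ from the origin.

If $N\le c_mq^{m-1}$ with $c_m$ small, a union bound shows that no $u_r$ lies in $\mathcal C$ with probability at least $3/4$. By Markov's inequality, the directions outside $\mathcal C$ contribute at most $\mathcal E/2$ to the estimator with probability at least $3/4$. Both events hold with probability at least $1/2$. Decreasing $c_m$ makes the statement vacuous for the finitely many remaining $q$. ∎

### A.11 Proof of Theorem 5.2

*The configuration.* Put $q:=\lfloor\log_{72}n\rfloor\ge4$ and $M:=36^q$. Let $\mathbf e_0,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^{M+1}$. For $\lambda>0$, take $\binom qr$ copies of each point
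$$\lambda r\,\mathbf e_0+\mathbf e_k/\sqrt2,\qquad 0\le r\le q,\quad k\in[M].$$
Assign the points to two samples by the parity of $r$. The samples have equal size, with $72^q\le n$ points in total. Let $Y_\lambda$ be the matrix of points and $\mathcal E_\lambda$ their energy distance.

With $c_r:=(-1)^r2^{-q}\binom qr$, separating pairs with equal and unequal $k$ gives
$$\frac{\mathcal E_\lambda}4=\Bigl(1-\frac1M\Bigr)A(\lambda)+\frac{\lambda A_0}M,$$
where
$$A(\lambda):=-\sum_{r,r'}c_rc_{r'}\sqrt{1+\lambda^2(r-r')^2},\qquad A_0:=-\sum_{r,r'}c_rc_{r'}|r-r'|\in[0,q].$$
We use the identities
$$\sqrt y=\sqrt{\frac2\pi}\int_0^\infty\bigl(1-e^{-t^2y/2}\bigr)\frac{dt}{t^2},\qquad \Bigl|\sum_rc_re^{ir\theta}\Bigr|^2=\sin^{2q}(\theta/2).$$
For independent standard normal $z$ and $z'$, they yield
$$A(\lambda)=\mathbb E\bigl[z^{-2}\sin^{2q}(\lambda zz'/2)\bigr]>0.$$

*Sensitivity to $\lambda$.* Both $\mathbb Ez^{2q}$ and $\mathbb Ez^{2q-2}$ are at most $q^q$, so $A(\lambda)\le(\lambda q/2)^{2q}$. At $\lambda_-:=1/(3q)$ this gives
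$$\mathcal E_{\lambda_-}/4\le\tfrac43\,36^{-q}.$$

At $\lambda_+:=\pi/q$, restrict the expectation to the event that $z^2$ and $z'^2$ both lie in $[q/2,3q/2]$. This event has probability at least $(0.4\sqrt q\,e^{-3q/4})^2$, and on it the integrand is at least $2^{-q}\cdot2/(3q)$. Since $2e^{3/2}<9$, we get $A(\lambda_+)\ge9^{-q}/10$. Hence
$$\mathcal E_{\lambda_+}/\mathcal E_{\lambda_-}\ge4^q/14\ge2^q.$$

Divide $[\log\lambda_-,\log\lambda_+]$ into $T:=\lfloor q/(4\varepsilon)\rfloor\ge q/(8\varepsilon)$ equal intervals. Each has length
$$\Delta=\frac{\log(3\pi)}T\le\frac{18\varepsilon}q.$$
For some interval, the corresponding values $\lambda$ and $\lambda'=e^\Delta\lambda$ satisfy
$$\frac{\mathcal E_{\lambda'}}{\mathcal E_\lambda}\ge2^{q/T}\ge16^\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}.\tag{16}$$

*Reduction to testing.* Let $\Xi$ be an $m\times(M+1)$ standard Gaussian matrix. Run the algorithm on $X=\Xi Y_\lambda$ or on $X=\Xi Y_{\lambda'}$. As $m\to\infty$, the energy of $X$ divided by $\sqrt m$ converges in probability to $\mathcal E_\lambda$ or $\mathcal E_{\lambda'}$, respectively. By (16), for large $m$ the algorithm distinguishes the two cases with each error probability at most $2\delta$.

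By Gram–Schmidt we may assume that its queries are orthonormal. For each new query $u$, the vector $u^T\Xi$ is standard Gaussian and independent of the preceding ones, even when $u$ is chosen adaptively. So the answers can be simulated from $N$ independent draws of $\mathcal N(0,\lambda^2)$ or $\mathcal N(0,\lambda'^2)$, together with randomness whose law is the same in both cases.

These two product measures have Hellinger affinity $(\cosh\Delta)^{-N/2}$. Le Cam's inequality [27, Lemma 2.3] says that the two error probabilities of any test sum to at least half the squared affinity. Thus
$$4\delta\ge\tfrac12(\cosh\Delta)^{-N}\ge\tfrac12e^{-N\Delta^2/2}.$$
Rearranging,
$$N\ge\frac2{\Delta^2}\log\frac1{8\delta}\ge\frac{q^2}{162\,\varepsilon^2}\log\frac1{8\delta}.\qquad∎$$
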